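# Coarse-Grained Smoothness of the Dynamics Suffices for RL to Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning in metric spaces either assume smoothness at every scale, or lose an additive term that reflects how badly smoothness fails. We show that this loss can be avoided when smoothness is required of the dynamics. Suppose that, at one fixed scale, nearby state–action pairs have next-state distributions within total variation distance $\tau<1$. Then the best policy in any finite class can be learned online, to any accuracy $\varepsilon$, from polynomially many episodes. Rewards may be arbitrary, and the dynamics and Q-functions may be discontinuous everywhere. With $A$ actions, the optimal exponent of $1/\varepsilon$ lies between $2+\kappa$ and $2+2\kappa$, where $\kappa=\log A/\log(1/\tau)$. At $\tau=1$ the problem is exponentially hard. The result follows from a general theorem: any small model class that predicts transition probabilities with uniform error below $1/2$ is sufficient. This also covers unknown metrics, and linear and low-rank MDPs with constant misspecification.

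## 1 Introduction

Much of the theory of reinforcement learning (RL) in continuous spaces rests on a Lipschitz Q-function. Gottesman et al. (2021) observed that simple control tasks violate this condition. They proposed to measure smoothness only above a length-scale $\alpha$, and argued that assumptions are better placed on the dynamics than on the Q-function. Their bounds on the Q-function, however, stop improving at a width of order $\alpha L_\alpha$, where $L_\alpha$ is the coarse-grained slope. Analyses of approximate aggregation and misspecified linear models have a similar error floor. This leaves a basic question open: can an assumption made at a single coarse scale support efficient learning to arbitrary accuracy?

We show that it can. It is enough that nearby state–action pairs have overlapping next-state distributions, and any fixed amount of overlap will do. The learner needs no simulator, no exploratory policy and no class of value functions. It competes with an arbitrary policy class $\Pi$, at a cost proportional to $\log|\Pi|$.

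The metric is used only to supply a crude model of the dynamics, so we state the main theorem for general models. Guessing $1/2$ predicts every transition probability with error at most $1/2$. Theorem 1 shows that any uniform advantage over this guess gives polynomial sample complexity, with no error floor. Model error affects the exponent of the polynomial, and not the accuracy that can be reached. Theorem 2 shows that this increase in the exponent is necessary, up to a factor of two. It also shows that coarse-grained smoothness of the Q-function gives no such guarantee.

## 2 Background and Notation

We consider an episodic MDP with horizon $H$, standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, and initial distribution $P_0$. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. Given $x_h$, the reward $r_h\in[0,1]$ and the next state $s_{h+1}\sim T_h(\cdot|x_h)$ are drawn independently of the past. The initial distribution, rewards and transitions are unknown, and every episode starts from $P_0$.

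A Markov policy $\pi$ has expected return $J(\pi)$ and Q-function $Q_h^\pi$. Rewards are normalized so that $0\le Q_h^\pi\le1$ for all $\pi$ and $h$.

For a measure $\mu$, we write $\mu(f)$ for the integral of $f$, $\|\mu\|$ for the total mass, and $\mu T_h$ for the induced measure on next states. We also write $(T_hV)(x)=\int V(s')\,T_h(ds'|x)$ and $\mathrm{TV}(p,p')=\sup_B|p(B)-p'(B)|$.

### 2.1 Policy Classes

The learner is given a finite class $\Pi$ of Markov policies. It must return a policy $\hat\pi$ with
$$J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon .$$
Some such benchmark is necessary, since arbitrary rewards on an infinite state space make unrestricted learning impossible even for $H=1$. We do not assume that $\Pi$ contains an optimal policy.

Each $\pi\in\Pi$ has an action density $w_h^\pi(x)\le A$ with respect to a known Markov reference policy $\pi^0$. With $A$ actions this always holds for uniform $\pi^0$. With continuous actions it covers smoothed policies in the sense of Krishnamurthy et al. (2020). For $\tau\in(0,1)$ we define
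$$\kappa(\tau)=\frac{\log A}{\log(1/\tau)} .$$

## 3 Related Work

Song and Sun (2019) and Sinclair et al. (2019) give regret bounds for Lipschitz Q-functions. Maran et al. (2024) and Hu and Simchi-Levi (2026) treat smoother dynamics. Song et al. (2024) allow the metric to be hidden behind an unknown decoder, assuming that transitions are Lipschitz in total variation. All of these results use smoothness at scales that shrink with the target accuracy.

Fixed approximation errors are allowed by Touati et al. (2020) for Lipschitz Q-functions, by Dong et al. (2019) for aggregated states, and by Jin et al. (2020) for linear MDPs. Wang et al. (2020) use a general class that approximates the backup of every bounded function, which is close in form to our assumption. These works need no policy class, but each regret bound has a term linear in the number of episodes. The bounds are vacuous for the constant errors considered here.

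Without assumptions on the MDP, importance sampling competes with $\Pi$ using about $A^H\log|\Pi|/\varepsilon^2$ episodes (see Kearns et al., 1999). Sekhari et al. (2021) treat exactly low-rank dynamics with no knowledge of the features, at a cost exponential in the rank. Jia et al. (2023) instead restrict the policy class. Li (2025) gives a broad account of this agnostic setting.

The closest precedent for our rate is due to Hu and Wager (2023). They evaluate a policy in a mixing, partially observed system by importance weighting over a short window, and their optimal exponent also depends on a ratio of overlap to mixing. Their system forgets its entire past. Ours may remember its past forever, and it must be explored.

Our proofs adapt several known ideas:

- Optimistic elimination comes from Jiang et al. (2017).
- Uehara et al. (2022) represent values through short future trajectories in POMDPs.
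- Lemma 1 is an analogue of the fact that Dobrushin's coefficient bounds $\chi^2$ contraction (Cohen et al., 1993).
- Appendix C.4 combines a splitting in the style of Nummelin (1978) with the coverability potential of Xie et al. (2023).
- The lower bound combines a combination lock with hidden labels (cf. Sekhari et al., 2021) and the bandit argument of Auer et al. (2002).

The form of the main theorem echoes the equivalence of weak and strong learning (Schapire, 1990).

## 4 Motivating Example: Riverswim with a Discontinuous Current

Take the noisy riverswim of Gottesman et al. (2021) with two actions, and let the current vary with position:
$$s_{h+1}=s_h+a_h-c(s_h)+\sigma z_h,\qquad z_h\sim\mathcal N(0,1).$$
The swimmer is absorbed on leaving $(-1,1)$. The function $c$ is unknown, and we assume only that it is measurable with values in an interval of length $\sigma$.

If $c$ takes both extreme values in every interval, then every interval contains two states whose transitions are more than $0.38$ apart in total variation. No grid, however fine, gives an accurate model.

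Still, two states within distance $\sigma$ have, under the same action, transitions less than $0.69$ apart. Our results need only this fact. They give a sample complexity polynomial in $H$, $1/\sigma$ and $\log|\Pi|$, with an exponent of $1/\varepsilon$ below $6$, for any reward function.

## 5 Coarse-Grained Smoothness of the Dynamics

For a metric $d$ on $\mathcal X$ and a scale $\alpha>0$, define
$$\tau_\alpha=\sup\big\{\mathrm{TV}\big(T_h(\cdot|x),T_h(\cdot|x')\big)\ \big|\ h<H,\ d(x,x')\le\alpha\big\}.$$
The condition $\tau_\alpha<1$ says that transitions from nearby points can be coupled to agree with probability at least $1-\tau_\alpha$. We do not require $\tau_\alpha\to0$ as $\alpha\to0$. We work with the following more general condition.

**Assumption 1.** *The learner knows a number $\tau\in(0,1)$ and a finite class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$ with the following property. For every $h<H$ and every measurable $B\subseteq\mathcal S$, some $f\in\mathcal F$ satisfies*
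$$|T_h(B|x)-f(x)|\le\tau/2\qquad\text{for all }x\in\mathcal X .$$

We write $D=1+\log|\mathcal F|$. At $\tau=1$ the assumption would hold for every MDP, with $\mathcal F=\{1/2\}$.

**Proposition 1.** *Assumption 1 holds in each of the following cases. The implied constants depend only on the slack in the inequality for $\tau$.*

1. *The space $\mathcal X$ has a known measurable partition into $N$ cells of diameter at most $\alpha$, and $\tau_\alpha<\tau$. Here $D=O(N)$.*
2. *The metric in case 1 is an unknown member of a finite class $\mathcal D$, each member of which has such a partition. Here $D=O(N+\log|\mathcal D|)$.*
3. *For an unknown $\phi$ in a finite class $\Phi$ of maps into the unit ball of $\mathbb R^n$, and vectors $\psi_h(B)$ of norm at most $\sqrt n$, we have $|T_h(B|x)-\langle\phi(x),\psi_h(B)\rangle|\le\zeta$, where $2\zeta<\tau$. Here $D=O(n\log(2n)+\log|\Phi|)$.*
4. *We have $T_h=(1-p)T'_h+pT''_h$, where $T'$ satisfies case 3 with $\zeta=0$, $T''$ is an arbitrary kernel, and $p<\tau$ is known. Here $D$ is as in case 3.*

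The proof is in Appendix A. From now on we fix any $\lambda\in(\tau,1)$ and set
$$\eta=\frac{\lambda-\tau}{5},\qquad m=\lceil1/\eta\rceil,\qquad M=1+\frac1{1-\lambda}.$$

## 6 Constraints on the Structure of Q-functions

Assumption 1 does not make any Q-function smooth. It does allow a constant fraction of every backup to be described by a simple function. Let
$$\mathcal G=\{(f-\tau/2)_+ : f\in\mathcal F\}.$$

**Lemma 1.** *Let $h<H$, let $V:\mathcal S\to[0,c]$ be measurable, and let $n\ge1$ be an integer. There are $g_1,\dots,g_n\in\mathcal G$ with $g_i(x)\le T_h(\{V\ge ic/n\}|x)$ such that $u=\frac cn\sum_i g_i$ satisfies, pointwise,*
$$0\le T_hV-u\le\frac cn+\min\Big\{\tau c,\ \sqrt{\tau\,T_h(V^2)}\Big\}.$$

The remainder $T_hV-u$ may be arbitrarily complicated. However, it is a conditional expectation of something observable, so we can represent it by a random variable without ever learning it as a function. Repeating this step leads to the following definition.

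Fix a window length $\ell\ge1$. A **certificate** $\theta$ consists of a policy $\pi\in\Pi$ and functions $u_{h,j}$, for $1\le j\le\ell$ and $h+j\le H$. Each $u_{h,j}$ is $\lambda^{j-1}$ times an average of $m$ members of $\mathcal G$, with repetitions allowed. Along a trajectory, define
$$Y_{h,0}=r_h+\sum_{j=1}^{\ell}u_{h,j}(x_h),\qquad Y_{h,j}=Y_{h+1,j-1}-u_{h,j}(x_h)\quad(1\le j\le\ell).$$
All quantities with $h+j>H$ are zero. The variable $Y_{h,j}$ involves only steps $h,\dots,h+j$ and at most $2\ell$ of the functions $u$, and $|Y_{h,j}|\le M$.

Summing over $j$ gives $\sum_jY_{h,j}=r_h+\sum_jY_{h+1,j}-Y_{h+1,\ell}$. Hence, on every trajectory,
$$\sum_{t\ge h}r_t=\sum_{j=0}^{\ell}Y_{h,j}+\sum_{t>h}Y_{t,\ell}.\tag{1}$$

Let $q_{h,j}(x)=\mathbb E^\pi[Y_{h,j}\mid x_h=x]$, and let $\bar q_{h,j}(s)$ be its average over $a\sim\pi_h(\cdot|s)$. Then
$$q_{h,j}=T_h\bar q_{h+1,j-1}-u_{h,j}\qquad(j\ge1,\ h+j\le H).\tag{2}$$
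The **claimed value** of $\theta$ is $v(\theta)=\mathbb E^\pi\sum_jY_{1,j}$, which depends only on the first $\ell+1$ steps. By Eq. 1,
$$J(\pi)-v(\theta)=\sum_{b=2}^{H-\ell}\mathbb E^\pi\big[q_{b,\ell}(x_b)\big].\tag{3}$$
We call $\theta$ **valid** if $0\le q_{h,j}\le\lambda^j$ everywhere, for all $h$ and $j$.

**Proposition 2.** *Under Assumption 1, every $\pi\in\Pi$ has a valid certificate. It satisfies $0\le Q^\pi_h-\sum_jq_{h,j}\le H\lambda^\ell$.*

Thus every Q-function is nearly a sum of geometrically decaying pieces, each determined by a short stretch of the future. Both results are proved in Appendix B.

## 7 Learning to Any Accuracy

### 7.1 The Algorithm

The algorithm repeatedly selects the unrefuted certificate with the largest estimated claim. Its parameters are $\ell$, a number of rounds $K\ge2$, and $\delta\in(0,1)$. Set
$$L=\ell+1,\qquad\Gamma=\log\frac{8KH^3|\Pi|\,|\mathcal F|^{2m\ell+1}}{\delta},\qquad\beta=A^L(M+2)^2\,\Gamma ,$$
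and write $W^\pi_{b:e}=\prod_{t=b}^e w_t^\pi(x_t)$.

1. Run $\pi^0$ for $K$ episodes. For each certificate, let $\hat v(\theta)$ be the empirical mean of $\sum_jW^\pi_{1:1+j}Y_{1,j}$.
2. In round $k=1,\dots,K$, choose $\theta_k$ to maximize $\hat v$ among the certificates that pass all the tests below, or arbitrarily if none does. Let $\pi_k$ be its policy. For each $b=1,\dots,H$, run an episode, labeled $(k,b)$, that follows $\pi_k$ before step $b$ and $\pi^0$ from step $b$ on.

There is one test for each choice of:

- indices $b\le h$ and $j\ge0$ with $h+j\le\min(b+\ell,H)$;
- a function $g\in\mathcal G$ and a sign $\chi\in\{\pm1\}$;
- a tolerance $\xi\in\{\eta i/K: i=1,\dots,K\}$.

In round $k$, a certificate passes the test if
$$\sum_{k'<k}\Big[W^\pi_{b:h+j}\;g(x_h)\,\big(\chi Y_{h,j}-\lambda^j-\xi\big)\Big]_{\text{episode }(k',b)}\le\frac\beta\xi .\tag{4}$$
No importance weight has more than $L$ factors, however large $H$ is.

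### 7.2 Upper Bound

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}J(\pi)-\frac1K\sum_{k=1}^KJ(\pi_k)\le C\,H\sqrt D\,L^{3/2}\log K\left(\lambda^{\ell/2}+\sqrt{\frac{A^L\Gamma}{K}}\right),\tag{5}$$
*where $C$ depends only on $\tau$ and $\lambda$. Consequently, for every $\varepsilon\in(0,1)$, a policy in $\Pi$ within $\varepsilon$ of the best can be found with probability at least $1-\delta$ from*
$$\tilde O\left(H\,\big(D+\log|\Pi|\big)\Big(\frac{H\sqrt D}{\varepsilon}\Big)^{2+2\kappa(\lambda)}\right)$$
*episodes. Here $\tilde O$ hides constants and powers of logarithms of $H,D,\log|\Pi|,1/\varepsilon,1/\delta$. The constants and powers depend only on $A,\tau,\lambda$.*

Recall that $\lambda$ may be arbitrarily close to $\tau$. The proof, in Appendix C, overcomes two difficulties.

First, the tests control only averages of $q_{h,j}$ against simple functions, and errors of opposite signs can cancel in an average. The square-root bound in Lemma 1 shows that the part of $q_{h,j}$ hidden from the tests contracts in mean square at every step. Passing the tests along a whole window therefore forces a small *squared* error.

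Second, a small error on past data must imply a small error under the new policy, although we assume no coverage. We show that Assumption 1 itself forces a constant fraction of each next-state distribution to lie under a common measure of mass $O(D)$. The fraction that escapes for $i$ consecutive steps has mass at most $\lambda^i$.

### 7.3 Lower Bound

**Theorem 2.** *Let $A\ge2$ and $\ell\ge1$ be integers, and let $\tau\in(0,1]$. There are a class $\Pi$ of $A^\ell$ policies and a family of finite MDPs, with $A$ actions and horizon $\ell+1$, such that:*

1. *In every member, $\Pi$ contains an optimal policy, and $\mathrm{TV}(T_h(\cdot|x),T_h(\cdot|x'))\le\tau$ for all $h,x,x'$.*
2. *For any algorithm using at most $A^\ell/(12\tau^{2\ell})$ episodes, there is a member on which its output is more than $\tau^\ell/24$ suboptimal with probability at least $1/6$. The output need not belong to $\Pi$.*

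The proof is in Appendix D. For $\tau<1$ and $\varepsilon\le\tau/24$, take the largest $\ell$ with $\tau^\ell\ge24\varepsilon$. Then at least
$$\frac1{12}\Big(\frac{\tau}{24\varepsilon}\Big)^{2+\kappa(\tau)}$$
episodes are necessary, although $H$ and $\log|\Pi|$ are only $O(\log(1/\varepsilon))$. For $\tau=1$, constant accuracy requires $A^{H-1}/12$ episodes.

## 8 Implications for RL

### 8.1 Which Smoothness Assumptions Suffice

The two theorems classify all moduli of continuity for the dynamics. Let $\mathcal S=[0,1]^n$, with $A\ge2$ actions. For a nondecreasing $\omega:(0,\infty)\to[0,1]$, consider all MDPs with
$$\mathrm{TV}\big(T_h(\cdot|s,a),T_h(\cdot|s',a)\big)\le\omega(\|s-s'\|)\qquad(s\ne s').$$
Let $p(\omega)$ be the infimum of those $p$ for which $\mathrm{poly}(H,\log|\Pi|)\,\varepsilon^{-p}$ episodes suffice on this class, with success probability $0.9$. The polynomial may depend on $n$, $A$, $\omega$ and $p$.

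**Corollary 1.** *Let $\tau_0=\lim_{\alpha\downarrow0}\omega(\alpha)$. Then $p(\omega)$ is finite if and only if $\tau_0<1$. In that case, with $\kappa(0)=0$,*
$$2+\kappa(\tau_0)\le p(\omega)\le2+2\kappa(\tau_0).$$

The proof is in Appendix E. These bounds on the exponent depend on the largest permitted jump and not on the dimension. If $\tau_0=0$, the exponent is exactly $2$.

The same approach cannot work with an assumption on the Q-function alone. Multiply the rewards in Theorem 2, with $\tau=1$, by any $\zeta\in(0,1]$. Then $0\le Q^*\le\zeta$, so the constant of Gottesman et al. (2021) satisfies $\alpha L_\alpha\le\zeta$ for every metric and scale. Yet accuracy $\zeta/24$ requires $A^{H-1}/12$ episodes. This gives a precise reason to prefer assumptions on the dynamics.

### 8.2 Misspecified Models and Discontinuous Q-functions

By case 3 of Proposition 1, linear and low-rank MDPs permit policy learning to any accuracy under every misspecification level $\zeta<1/2$. The threshold is sharp, since every MDP satisfies that case with $n=1$ and $\zeta=1/2$. By case 4, polynomial sample complexity persists when 99% of each transition is arbitrary and the remaining 1% is low-rank.

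The benchmark becomes the optimal policy under realizability alone. Suppose there are $A$ actions and $Q^*$ belongs to a known finite class $\mathcal Q$. Taking $\Pi$ to be the greedy policies of $\mathcal Q$, Theorem 1 finds a globally $\varepsilon$-optimal policy, with $\log|\mathcal Q|$ in place of $\log|\Pi|$. Neither continuity nor Bellman completeness of $\mathcal Q$ is needed.

## 9 Conclusion

Overlap of the dynamics at a single scale is enough for sample-efficient policy learning to any accuracy, and so is any small model class with uniform error below $1/2$. Three limitations remain. The coefficient of $\kappa$ in the optimal exponent is determined only up to a factor of two. The algorithm searches over all certificates and is not computationally efficient. Finally, overlap in a continuous domain generally requires noise, so the deterministic riverswim is not covered.

## References

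- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- J. Cohen, Y. Iwasa, G. Rautu, M. Ruskai, E. Seneta, and G. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 1993.
- S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv preprint, 2019.
- O. Gottesman, K. Asadi, C. Allen, S. Lobel, G. Konidaris, and M. Littman. Coarse-grained smoothness for RL in metric spaces. arXiv:2110.12276, 2021.
- H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
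- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 2020.
- G. Li. Agnostic reinforcement learning: Foundations and algorithms. arXiv:2506.01884, 2025.
- D. Maran, A. Metelli, M. Papini, and M. Restelli. Local linearity: The key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
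- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- S. Sinclair, S. Banerjee, and C. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151, 2019.
- Y. Song, L. Wu, D. Foster, and A. Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. *ICML*, 2024.
- Z. Song and W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.
- A. Touati, A. Taiga, and M. Bellemare. Zooming for efficient model-free reinforcement learning in metric spaces. arXiv:2003.04069, 2020.
- M. Uehara, A. Sekhari, J. Lee, N. Kallus, and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*, 2022.
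- R. Wang, R. Salakhutdinov, and L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*, 2020.
- T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

# Appendix

## A Proof of Proposition 1

In case 1, the values of $T_h(B|\cdot)$ on one cell lie in an interval of length $\tau_\alpha$. Round its midpoint to a grid in $[0,1]$ of spacing at most $\tau-\tau_\alpha$. The total error is at most $\tau/2$. So we take $\mathcal F$ to be the grid-valued functions that are constant on cells. In case 2, take the union of these classes over $\mathcal D$.

In case 3, take the functions $\langle\phi(\cdot),z\rangle$, with $\phi\in\Phi$ and $z$ in a $(\tau/2-\zeta)$-net of the ball of radius $\sqrt n$. Such a net exists with at most $(1+2\sqrt n/(\tau/2-\zeta))^n$ points.

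In case 4, $T_h(B|x)$ is within $p/2$ of $(1-p)\langle\phi(x),\psi_h(B)\rangle+p/2$, and we use a $(\tau-p)/2$-net. Clipping to $[0,1]$ does not increase any of these errors. ∎

## B Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Let $f$ be given by Assumption 1 for an event $B$, and let $g=(f-\tau/2)_+$. Since $f-\tau/2\le T_h(B|\cdot)\le f+\tau/2$ and $g\ge0$,
$$0\le T_h(B|x)-g(x)\le\min\{\tau,T_h(B|x)\}.$$
Choose $g_i$ in this way for $B_i=\{V\ge ic/n\}$. The function $\frac cn\sum_i\mathbf 1_{B_i}$ lies between $V-c/n$ and $V$. Therefore
$$0\le (T_hV-u)(x)\le\frac cn+\frac cn\sum_{i=1}^n\min\{\tau,T_h(B_i|x)\}.$$
The last term is at most $\tau c$. For any $y>0$, it is also at most
$$\int_0^\infty\min\{\tau,T_h(\{V\ge t\}|x)\}\,dt\le\tau y+T_h\big((V-y)_+\big)(x)\le\tau y+\frac{T_h(V^2)(x)}{4y}.$$
The infimum over $y$ is $\sqrt{\tau T_h(V^2)(x)}$. ∎

**Proof of Proposition 2.** We choose the functions by backward induction on $h$. Suppose that the required bounds hold at all steps after $h$.

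For $j\ge1$ with $h+j\le H$, apply Lemma 1 to $V=\bar q_{h+1,j-1}$, with $c=\lambda^{j-1}$ and $n=m$. Let $u_{h,j}$ be the resulting function. By Eq. 2,
$$0\le q_{h,j}\le(\tau+1/m)\lambda^{j-1}\le\lambda^j .$$

The function $q_{h,0}$ is nonnegative by definition. Taking conditional expectations in Eq. 1 gives
$$Q_h^\pi(x)=\sum_jq_{h,j}(x)+\sum_{t>h}\mathbb E^\pi[q_{t,\ell}(x_t)\mid x_h=x].$$
All terms are nonnegative, so $q_{h,0}\le Q_h^\pi\le1$. This completes the induction. The last sum is at most $H\lambda^\ell$, which proves the second claim. ∎

## C Proof of Theorem 1

In Appendices C.1–C.4, $C$ denotes a constant that depends only on $\tau$ and $\lambda$ and may change between occurrences. We assume $\beta\le K$, since otherwise Eq. 5 is trivial.

### C.1 Concentration

Given a certificate with policy $\pi$, let $\mu_k^{b,h}$ be the law of $x_h$ when $\pi_k$ is followed before step $b$ and $\pi$ from step $b$ on.

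**Lemma 2.** *With probability at least $1-\delta$, the following all hold.*

1. *Every certificate satisfies $|\hat v(\theta)-v(\theta)|\le2L\sqrt{\beta/K}$.*
2. *Every valid certificate passes every test in every round.*
3. *If a certificate passes all tests in round $k$, then for all test indices the measure $\mu=\sum_{k'<k}\mu_{k'}^{b,h}$ satisfies*
$$|\mu(g\,q_{h,j})|\le(\lambda^j+2\xi)\,\mu(g)+2\beta/\xi .\tag{6}$$

*Proof.* Fix a certificate and a test. Let $Z_k$ be the bracket in Eq. 4 for episode $(k,b)$, and let $\mathbb E_k$ denote expectation given the history before round $k$. The importance weight is at most $A^L$, and $0\le g\le1$. Hence $|Z_k|\le A^L(M+2)$, and a change of measure gives
$$\mathbb E_kZ_k=\mu_k^{b,h}\big(g\,(\chi q_{h,j}-\lambda^j-\xi)\big),\qquad\mathbb E_kZ_k^2\le A^L(M+2)^2\,\mu_k^{b,h}(g).$$

Take $t=\pm\xi/(A^L(M+2)^2)$, so that $|tZ_k|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
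$$\exp\sum_{k'<k}\Big(t(Z_{k'}-\mathbb E_{k'}Z_{k'})-t^2\,\mathbb E_{k'}Z_{k'}^2\Big)$$
is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-2e^{-\Gamma}$, for all $k$,
$$\Big|\sum_{k'<k}(Z_{k'}-\mathbb E_{k'}Z_{k'})\Big|\le\xi\,\mu(g)+\beta/\xi .\tag{7}$$

The same argument applies to $W^\pi_{1:1+j}Y_{1,j}$ on the initial $K$ episodes, with $g=1$ and $\xi=\sqrt{\beta/K}$. It bounds the error of that empirical mean by $2\sqrt{\beta/K}$.

Each statistic depends on the certificate only through $\pi$ and at most $2\ell$ of the functions $u$. So there are at most $4KH^3|\Pi||\mathcal F|^{2m\ell+1}$ statistics of the two kinds. By a union bound, all the inequalities hold with probability at least $1-\delta$.

Claim 1 follows by summing over $j$. For a valid certificate, $\mathbb E_kZ_k\le-\xi\mu_k^{b,h}(g)$, so Eq. 7 implies Eq. 4, which is claim 2. Finally, Eqs. 4 and 7 give $\sum_{k'<k}\mathbb E_{k'}Z_{k'}\le\xi\mu(g)+2\beta/\xi$. Taking both signs $\chi$ yields claim 3. ∎

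The rest of the proof of Eq. 5 is deterministic, on the event of Lemma 2.

### C.2 The Tests Control Squared Error

Let $d_h^\pi$ denote the law of $s_h$ under $\pi$.

**Lemma 3.** *Suppose that a certificate passes all tests in round $k$. Let $b+\ell\le H$, $0\le j\le\ell$ and $h=b+\ell-j$. Then*
$$\sum_{k'<k}d_h^{\pi_{k'}}\big(\bar q_{h,j}^{\,2}\big)\le CL\,\big(K\lambda^j+\beta\log K\big).$$

*Proof.* Keep $b$ fixed and let $h=b+\ell-j$ vary with $j$. Define
$$\Sigma_h=\sum_{b'=b}^h\sum_{k'<k}\mu_{k'}^{b',h},\qquad X_j=\Sigma_h(q_{h,j}^2).$$
By Jensen's inequality, the terms with $b'=h$ show that $X_j$ bounds the left side of the lemma. Also $\|\Sigma_h\|\le KL$, so $X_0\le M^2KL$.

Let $j\ge1$ and $V=\bar q_{h+1,j-1}$. Advancing $\mu_{k'}^{b',h}$ one step, with the next action drawn from $\pi$, gives $\mu_{k'}^{b',h+1}$. Jensen's inequality therefore gives
$$(\Sigma_hT_h)(V^2)\le X_{j-1}.\tag{8}$$

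Apply Lemma 1 to the positive and negative parts of $V$, with $c=M$ and $n=K$. This gives $u^\pm=\frac MK\sum_ig_i^\pm$, where
$$g_i^++g_i^-\le T_h(\{|V|\ge iM/K\}|\cdot).$$
The two remainders are nonnegative, so their difference is at most the larger of them in absolute value. By Eq. 2,
$$q_{h,j}=u^+-u^-+e,\qquad|e|\le\sqrt{\tau T_h(V^2)}+M/K+\lambda^{j-1}.$$
Since $q^2\le2q(q-e)+e^2$ for all reals $q$ and $e$,
$$X_j\le2\,\Sigma_h\big(q_{h,j}(u^+-u^-)\big)+\Sigma_h(e^2).\tag{9}$$

For the second term, use $(y+z)^2\le(1+\eta)y^2+(1+1/\eta)z^2$ and Eq. 8:
$$\Sigma_h(e^2)\le(\tau+\eta)X_{j-1}+CL\,(K\lambda^{2j}+1).$$

For the first term, apply Eq. 6 to $g_i^\pm$ with $\xi_i=\eta i/K$, and sum over the at most $L$ values of $b'$. These tests exist because $h+j\le b'+\ell$. We obtain
$$\Sigma_h\big(q_{h,j}(u^+-u^-)\big)\le\frac MK\sum_{i=1}^K\Big[(\lambda^j+2\xi_i)\,(\Sigma_hT_h)\big(\{|V|\ge iM/K\}\big)+\frac{4L\beta}{\xi_i}\Big].$$
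Using $\sum_{i\le n}i\le n^2$ and $M\ge2$, we have pointwise
$$\frac MK\sum_i(\lambda^j+2\xi_i)\,\mathbf 1\{|V|\ge iM/K\}\le\lambda^j|V|+\frac{2\eta}{M}V^2\le2\eta V^2+\frac{\lambda^{2j}}\eta .$$
Moreover, $\frac MK\sum_i1/\xi_i\le C\log K$. By Eq. 8,
$$\Sigma_h\big(q_{h,j}(u^+-u^-)\big)\le2\eta X_{j-1}+CL\,(K\lambda^{2j}+\beta\log K).$$

Substituting in Eq. 9 and using $\tau+5\eta=\lambda$ gives
$$X_j\le\lambda X_{j-1}+CL\,(K\lambda^{2j}+\beta\log K).$$
Unrolling proves the lemma, because $\sum_{i=1}^j\lambda^{j-i}\lambda^{2i}\le\lambda^j/(1-\lambda)$. ∎

### C.3 A Common Measure Covers Part of Each Transition

**Lemma 4.** *Let $\rho_1,\dots,\rho_K$ be probability measures on $\mathcal X$, let $h<H$, and let $p_k=\rho_kT_h$. There is a measure $\Lambda$ on $\mathcal S$ with $\|\Lambda\|\le CD$ such that $\|(p_k-\Lambda)_+\|\le\lambda$ for all $k$.*

*Proof.* Set $n=\lceil2D/\eta^2\rceil$ and $C_0=n/\eta$. For probability vectors $\gamma,\gamma'$ on $\{1,\dots,K\}$, let $p_\gamma=\sum_k\gamma_kp_k$ and
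$$F(\gamma,\gamma')=\sum_k\gamma_k\,\|(p_k-C_0p_{\gamma'})_+\| .$$
This function is continuous, linear in $\gamma$ and convex in $\gamma'$. By the minimax theorem,
$$\min_{\gamma'}\max_\gamma F(\gamma,\gamma')=\max_\gamma\min_{\gamma'}F(\gamma,\gamma')\le\max_\gamma F(\gamma,\gamma).$$
It suffices to prove $F(\gamma,\gamma)\le\lambda$ for all $\gamma$. We can then take $\Lambda=C_0p_{\gamma'}$ for a minimizing $\gamma'$.

Fix $\gamma$. Let $B_k$ be a positive set in the Hahn decomposition of $p_k-C_0p_\gamma$. Then $p_\gamma(B_k)\le1/C_0$, and $F(\gamma,\gamma)\le t:=\sum_k\gamma_kp_k(B_k)$.

Draw independent indices $k_1,\dots,k_n\sim\gamma$ and independent uniform signs $\chi_1,\dots,\chi_n$. Define
$$B=\bigcup_{i:\chi_i=1}B_{k_i},\qquad S=\frac1n\sum_i\chi_i\,p_{k_i}(B).$$
If $\chi_i=1$, then $p_{k_i}(B)\ge p_{k_i}(B_{k_i})$, which has mean $t$. If $\chi_i=-1$, then $p_{k_i}(B)\le\sum_{i'\ne i}p_{k_i}(B_{k_{i'}})$, which has mean at most $n/C_0=\eta$. Hence $\mathbb ES\ge(t-\eta)/2$.

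On the other hand, for each outcome Assumption 1 gives an $f\in\mathcal F$ with $|p_k(B)-\rho_k(f)|\le\tau/2$ for all $k$. The maximal inequality for finitely many Rademacher averages with coefficients in $[0,1]$ gives
$$\mathbb ES\le\frac\tau2+\mathbb E\max_{f\in\mathcal F}\frac1n\sum_i\chi_i\,\rho_{k_i}(f)\le\frac\tau2+\sqrt{\frac{2\log|\mathcal F|}{n}}\le\frac\tau2+\eta .$$
Therefore $t\le\tau+3\eta\le\lambda$. ∎

### C.4 From Past Data to the Current Policy

Fix $b$ with $2\le b\le H-\ell$. For $0\le i\le\ell$, let $F_{k,i}$ and $\bar F_{k,i}$ be the functions $q_{b+i,\ell-i}$ and $\bar q_{b+i,\ell-i}$ of the certificate $\theta_k$. We will show that
$$\sum_{k=1}^K\big|\mathbb E^{\pi_k}F_{k,0}(x_b)\big|\le CK\sqrt D\,L^{3/2}\log K\,\Big(\lambda^{\ell/2}+\sqrt{\beta/K}\Big).\tag{10}$$

**Splitting the trajectory law.** We construct measures $\rho_{k,i}$ on $\mathcal X$, each of mass at most $\lambda^i$ and bounded above by the law of $x_{b+i}$ under $\pi_k$. Let $\rho_{k,0}$ be the law of $x_b$ under $\pi_k$.

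Given $\rho_{1,i},\dots,\rho_{K,i}$ with $i<\ell$, normalize the nonzero ones and apply Lemma 4 to obtain $\Lambda_i$. Define
$$\nu_{k,i+1}=(\rho_{k,i}T_{b+i})\wedge(\lambda^i\Lambda_i),$$
where $\wedge$ is the minimum of measures. Let $\rho_{k,i+1}$ be the remainder $\rho_{k,i}T_{b+i}-\nu_{k,i+1}$, with the action drawn from $\pi_k$. Since $\|\rho_{k,i}\|\le\lambda^i$,
$$\|\rho_{k,i+1}\|\le\big\|\big(\rho_{k,i}T_{b+i}-\|\rho_{k,i}\|\Lambda_i\big)_+\big\|\le\lambda\|\rho_{k,i}\|\le\lambda^{i+1}.$$
The bound by the law under $\pi_k$ is preserved, and $\nu_{k,i+1}\le d^{\pi_k}_{b+i+1}$.

By Eq. 2,
$$\rho_{k,i}(F_{k,i})=\nu_{k,i+1}(\bar F_{k,i+1})+\rho_{k,i+1}(F_{k,i+1})-\rho_{k,i}(u_{b+i,\ell-i}).$$
The last term has absolute value at most $\lambda^i\lambda^{\ell-i-1}=\lambda^{\ell-1}$. Also $|\rho_{k,\ell}(F_{k,\ell})|\le M\lambda^\ell$. Telescoping gives
$$\big|\mathbb E^{\pi_k}F_{k,0}(x_b)\big|\le\sum_{i=1}^\ell\nu_{k,i}(|\bar F_{k,i}|)+CL\lambda^\ell .\tag{11}$$

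**Summing over rounds.** Fix $i\ge1$ and let $\Lambda=\lambda^{i-1}\Lambda_{i-1}$, so that $\|\Lambda\|\le CD\lambda^i$. Put
$$n_k=\frac{d\nu_{k,i}}{d\Lambda}\in[0,1],\qquad N_k=1+\sum_{k'<k}n_{k'}.$$
Pointwise,
$$\sum_k\frac{n_k^2}{N_k}\le2\sum_k\log\Big(1+\frac{n_k}{N_k}\Big)\le2\log(K+1).$$

By Proposition 2 and Lemma 2, some certificate passes all tests in round $k$, so $\theta_k$ does. Lemma 3 and the bound $\nu_{k',i}\le d_{b+i}^{\pi_{k'}}$ give
$$\int N_k\bar F_{k,i}^2\,d\Lambda\le M^2\|\Lambda\|+CL\,(K\lambda^{\ell-i}+\beta\log K).$$
The first term can be absorbed in the second, because $D\le\beta$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\sum_k\nu_{k,i}(|\bar F_{k,i}|)&\le\Big(\sum_k\int\frac{n_k^2}{N_k}\,d\Lambda\Big)^{1/2}\Big(\sum_k\int N_k\bar F_{k,i}^2\,d\Lambda\Big)^{1/2}\\&\le C\sqrt{D\lambda^i\log K}\;\sqrt{KL\,(K\lambda^{\ell-i}+\beta\log K)}\\&\le CK\sqrt{DL}\,\log K\,\Big(\lambda^{\ell/2}+\sqrt{\beta/K}\Big).\end{aligned}$$
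Summing over $i$ and using Eq. 11 proves Eq. 10.

**Optimism.** Let $\pi^\star$ be a best policy in $\Pi$, with valid certificate $\theta^\star$. By Eq. 3, $v(\theta^\star)\ge J(\pi^\star)-H\lambda^\ell$. Since $\theta^\star$ passes every test, $\hat v(\theta_k)\ge\hat v(\theta^\star)$. Lemma 2 now gives
$$J(\pi^\star)-J(\pi_k)\le H\lambda^\ell+4L\sqrt{\beta/K}+v(\theta_k)-J(\pi_k).$$
Average over $k$, expand the last difference by Eq. 3, and apply Eq. 10 for each $b$. This proves Eq. 5.

### C.5 Choice of Parameters

Constants may now depend on $A$ as well. Put
$$Z=H\sqrt D/\varepsilon,\qquad G=D+\log(|\Pi|/\delta),\qquad t=\log(3ZG).$$
For a constant $C_1\ge3$, choose
$$\ell=\left\lceil\frac{2\log(C_1Zt^3)}{\log(1/\lambda)}\right\rceil,\qquad K=\big\lceil GA^L\lambda^{-\ell}\big\rceil .$$
Let $t'=t(1+\log C_1)$. Then $L$, $\log K$ and $\Gamma/G$ are all $O(t')$, with constants independent of $C_1$. The right side of Eq. 5 is therefore
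$$O\big(H\sqrt D\,t'^3\lambda^{\ell/2}\big)=O\big(\varepsilon(1+\log C_1)^3/C_1\big),$$
which is at most $\varepsilon/4$ for large enough $C_1$. Since $A^\ell=\lambda^{-\ell\kappa(\lambda)}$, the number of episodes is
$$(H+1)K=O\big(HG\,(Zt^3)^{2+2\kappa(\lambda)}\big).$$

The gaps $J(\pi^\star)-J(\pi_k)$ are nonnegative, so at least half of them are at most $\varepsilon/2$. Draw $\lceil\log_2(1/\delta)\rceil$ of the policies independently and uniformly. Estimate each return to within $\varepsilon/4$ from $O(\varepsilon^{-2}\log(2/\delta))$ fresh episodes, and output the policy with the best estimate. Its gap is at most $\varepsilon$ with probability at least $1-3\delta$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

## D Proof of Theorem 2

Write $\Delta=\tau^\ell$ and $n=\lfloor A^\ell/(12\Delta^2)\rfloor$. Choose an integer $S\ge48\ell(n+1)^2/\Delta$.

**The family.** There are $2S$ states. A member is specified by a secret action sequence $z\in\mathcal A^\ell$ and, for each step $2,\dots,\ell+1$, a labeling of $S$ states as good and $S$ as bad. At step 1 all states are good, and the initial state is fixed.

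From a good state at step $h\le\ell$, the action $z_h$ leads to a uniform good state with probability $\tau$, and to a uniform bad state otherwise. Every other state–action pair leads to a uniform bad state. The only reward comes at step $\ell+1$. It is Bernoulli, with mean $3/4$ at good states and $1/2$ at bad states.

Any two transitions at the same step are within total variation distance $\tau$. Every policy has return in $[1/2,\,1/2+\Delta/4]$, and playing $z$ attains the upper end. Taking $\Pi$ to be the $A^\ell$ fixed action sequences proves claim 1.

**Reduction to a bandit.** Draw $z$ and the labelings independently and uniformly. Let the algorithm run for $n$ episodes, and execute its output in episode $n+1$.

Compare this with an idealized process that has the same good/bad dynamics and rewards. In it, the state shown at each step after the first is uniform among the states not yet shown at that step, regardless of the status.

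In the real process, condition on $z$, the history and all statuses so far. The labels of unseen states are then uniform subject to their counts. A visit repeats an earlier state of that step with probability at most $n/S$. Otherwise, by symmetry, it shows a uniform unseen state. So the two processes can be coupled to agree for all $n+1$ episodes, except with probability at most $\ell(n+1)^2/S\le\Delta/48$.

In the idealized process the states are independent noise. Each episode selects one of $A^\ell$ sequences and receives a Bernoulli reward, with mean $1/2+\Delta/4$ for $z$ and $1/2$ for every other sequence.

**The bandit bound.** Let $\mathbb P_z$ be the law of the idealized process with secret $z$, and let $\mathbb P_\varnothing$ be the law when all means are $1/2$. Let $n_z$ count the plays of $z$ in the first $n$ episodes. For the observations and actions up to, but excluding, the reward of episode $n+1$,
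$$\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_z)=-\tfrac12\log(1-\Delta^2/4)\;\mathbb E_\varnothing[n_z]\le\frac{\Delta^2}{6}\,\mathbb E_\varnothing[n_z].$$
Apply Pinsker's inequality, average over $z$, and use Jensen's inequality. The probability that episode $n+1$ plays the secret is at most
$$A^{-\ell}+\sqrt{\frac{n\Delta^2}{12A^\ell}}\le\frac12+\frac1{12}.$$

The expected return of the output in the real process is thus at most
$$\frac12+\frac7{12}\cdot\frac\Delta4+\frac\Delta{48}=\frac12+\frac\Delta6 .$$
Its suboptimality has mean at least $\Delta/12$ and never exceeds $\Delta/4$. It therefore exceeds $\Delta/24$ with probability at least $1/6$. This holds on average over the family, and hence for some member. ∎

## E Proof of Corollary 1

Suppose $\tau_0<1$, and take any $\tau_0<\tau<\lambda<1$. Choose $\alpha$ with $\omega(\alpha)<\tau$. Partition the cube into finitely many sets of diameter at most $\alpha$, and pair each set with each action. Within each resulting cell, transitions are at most $\omega(\alpha)$ apart. As in case 1 of Proposition 1, Assumption 1 holds with $D$ independent of $H$, $\Pi$ and $\varepsilon$. Theorem 1 gives $p(\omega)\le2+2\kappa(\lambda)$, and we let $\lambda\downarrow\tau_0$.

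If $\tau_0>0$, take the family of Theorem 2 with $\tau=\tau_0$. Place its states at distinct points of the cube, and treat all other points as bad. These MDPs satisfy the modulus $\omega$, because $\omega\ge\tau_0$ everywhere. The calculation after Theorem 2 gives $p(\omega)\ge2+\kappa(\tau_0)$ when $\tau_0<1$, and $p(\omega)=\infty$ when $\tau_0=1$.

If $\tau_0=0$, the class still contains the two-armed Bernoulli bandits. These require $\Omega(\varepsilon^{-2})$ episodes, so $p(\omega)\ge2$. ∎
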